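\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\pl}{\mathbf{pl}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{ques}{Question}

\title{A short proof of the Rudra--Wootters bound\\ for random codes with independent symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudra and Wootters proved that, in a random linear code with $N$ messages and independent symbols, the worst list of $L$ messages is not much more clustered than a list fixed in advance. Suppose that every fixed list has expected total agreement at most $\cE$ with its best center. Then the worst list has expected total agreement at most $\cE+Y+\sqrt{\cE Y}$, where $Y=O(L\log(N)\log^5(L))$. Their results on randomly punctured codes rest on this inequality.

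We give a short, self-contained proof that uses no symmetrization, Gaussian processes or construction of nets. Its main step is to estimate a plurality from a split sample: one half picks a symbol, and the other half measures its frequency. The proof does not need linearity, replaces $\log^5(L)$ by $\log^3(L)$, and shows that the bound also holds with probability at least $1-1/N$.
\end{abstract}

\section{Introduction}

A code is list decodable if no received word agrees substantially with many codewords. When the codewords are chosen independently, a union bound over lists establishes this property. Many useful random codes have much less independence. In a random linear code, or a Reed--Solomon code with independently chosen evaluation points, the coordinates are independent but the codewords are not.

\paragraph{Codes with independent symbols.}
Following work of Cheraghchi, Guruswami and Velingker~\cite{CGV13} and of Wootters~\cite{Woo13}, Rudra and Wootters~\cite{RW14} found an inequality that covers all such ensembles and remains effective over large alphabets. For a list $\Lambda$ of $L$ out of the $N$ messages, let $A(\Lambda)$ be the largest total agreement between its encodings and a single received word. Their main theorem \cite[Theorem~2]{RW14} says that a random linear code with independent symbols satisfies
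\begin{equation}\label{eq:rw}
\EE\max_{|\Lambda|=L}A(\Lambda)\le \cE+Y+\sqrt{\cE Y},
\qquad \cE=\max_{|\Lambda|=L}\EE A(\Lambda),
\end{equation}
with $Y=O(L\log(N)\log^5(L))$. Since $\cE$ involves one list at a time, it is easy to bound in terms of distance.

Their proof passes to a Gaussian process and chains over nets whose points pair a set of coordinates with a sublist. The nets are built by an induction that controls sizes, pluralities and distances together. Their later paper~\cite{RW15} uses the inequality as a black box, and we know of no other proof.

\begin{ques}\label{q:simple}
Does \eqref{eq:rw} have a short elementary proof, with the coefficient $1$ on $\cE$ intact and no restriction on the alphabet size?
\end{ques}

\paragraph{Our Results.}
We answer Question~\ref{q:simple} with a proof that consists of two short lemmas and a telescoping sum. It applies to every random $q$-ary code with independent symbols, linear or not, and gives \eqref{eq:rw} with
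\[
Y=O\left(L\log(N)\log^2(L)\log(\min\{q,L\})\right).
\]
The same bound holds for $\max_\Lambda A(\Lambda)$ with probability at least $1-1/N$. Both corollaries of~\cite{RW14} on randomly sampled codes of large distance follow, with two fewer logarithmic factors.

\paragraph{Relationship to earlier work.}
We take three ideas from~\cite{RW14}: rewriting agreement in terms of pluralities, comparing a list with random samples of geometrically varying sizes, and bounding the error by the very quantity to be controlled. In particular, our telescoping sum is still a form of chaining. Approximation by random samples is Maurey's empirical method~\cite{Pis81}, which Rudelson and Vershynin~\cite{RV08} used in a similar setting.

The other tools also have precedents. The split-sample estimator of a maximum is known as the double, or cross-validation, estimator; see van Hasselt~\cite{vH13}. We analyze it with the classical Bhattacharyya bound. Lemma~\ref{lem:exp} is an uncentered form of an inequality of Bercu and Touati~\cite[Lemma~B.1]{BT08}; compare Catoni~\cite{Cat12}. Chaining has been combined with averaging in learning theory~\cite{AB07,ZTL22}. Our contribution is to see that these tools make the net construction of~\cite{RW14} unnecessary.

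For particular ensembles, sharper list decoding results are now known. Ferber, Kwan and Sauermann~\cite{FKS22} gave a short argument for puncturings of codes with very large distance over large alphabets. Random Reed--Solomon codes achieve list decoding capacity~\cite{AGG25}. See also~\cite{GM22} for puncturings of low-bias codes and~\cite{GLS26} for random linear codes over a fixed field. These results need hypotheses beyond independent symbols, and they do not give \eqref{eq:rw}.

\subsection{Approach and Organization}
We write each plurality as a telescoping sum of estimates made from $2,4,8,\ldots$ sampled messages, and take a union bound over the samples of each size. Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:tech} explains the idea. Section~\ref{sec:main} states the theorem and its consequences. Sections~\ref{sec:proof} and~\ref{sec:lemmas} contain the entire proof of the theorem.

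\section{Preliminaries}\label{sec:prelim}

Let $\cM$ be a set of $N$ messages and $\Sigma$ an alphabet of size $q\ge2$. A \textbf{code} of block length $n$ is a map $c:\cM\to\Sigma^n$, not necessarily injective. A random code has \textbf{independent symbols} if the $n$ random functions $x\mapsto c(x)_j$, for $j\in[n]$, are independent. The setting of~\cite{RW14} is the case $\cM=\F_q^k$, $N=q^k$ and $c(x)=x^TG$, where $G$ has independent columns.

Write $\agr(y,z)$ for the number of coordinates on which $y$ and $z$ coincide. A code is $(\rho,\ell)$-\textbf{list decodable} if, for every $z\in\Sigma^n$, at most $\ell$ messages $x$ satisfy $\agr(c(x),z)\ge(1-\rho)n$. Its \textbf{distance} is the least relative Hamming distance between the encodings of two distinct messages.

A \textbf{randomly sampled} version of $c':\cM\to\Sigma^{n'}$ is the code $c(x)=(c'(x)_{i_1},\ldots,c'(x)_{i_n})$, where $i_1,\ldots,i_n$ are independent and uniform in $[n']$. This is the model of random puncturing used in~\cite{RW14}, and it has independent symbols.

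\subsection{Notation}
A \emph{list} is a set $\Lambda\subseteq\cM$ of size $L$. Its \emph{plurality} in coordinate $j$ is
\[
\pl_j(\Lambda)=\frac1L\max_{\alpha\in\Sigma}\left|\{x\in\Lambda: c(x)_j=\alpha\}\right|.
\]
The best received word can be chosen one coordinate at a time, so
\[
A(\Lambda):=\max_{z\in\Sigma^n}\sum_{x\in\Lambda}\agr(c(x),z)=L\sum_{j=1}^n\pl_j(\Lambda).
\]
We write $\EE_c$ for expectation over the code, with all messages and lists held fixed. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Every random variable below takes finitely many values.

\section{Technical overview}\label{sec:tech}

For a fixed list, $A(\Lambda)$ is a sum of independent terms in $[0,L]$. Bernstein's inequality and a union bound over the at most $N^L$ lists give \eqref{eq:rw} with $Y=O(L^2\log N)$. The task is to save a factor of nearly $L$.

A sample of $m$ messages costs only $m\ln N$ in a union bound. Suppose that such a sample estimates each plurality $p$ with mean squared error about $p/m$. Then the product of cost and squared error is about $p\ln N$ for every $m$, so each of the $O(\log L)$ doublings of $m$ contributes the same affordable amount.

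The plurality of the sample is not such an estimate. It is at least $1/m$, however small $p$ may be. For this reason the argument of~\cite{RW14} carries along a shrinking set of heavy coordinates, and must show that the pluralities on that set grow slowly. We instead let half of the sample nominate a symbol, and count that symbol in the other half. Whichever symbol is nominated, the observed frequency has mean at most $p$ and variance $O(p/m)$. Coordinates with small plurality therefore need no separate treatment.

The second saving is that we never select a good sample. We use a union bound that holds for all samples, good or bad, and charges each one the sum of its squared increments. We then average over samples drawn from $\Lambda$. Only the mean squared error survives this averaging, so there are no invariants to maintain from one scale to the next.

\section{Main theorem}\label{sec:main}

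As in~\cite{RW14}, a bound on total agreement is a strong, average-radius form of list decodability.

\begin{proposition}\label{prop:dec}
If $A(\Lambda)<(1-\rho)nL$ for every list $\Lambda$ of size $L$, then $c$ is $(\rho,L-1)$-list decodable.
\end{proposition}
\begin{proof}
If $L$ messages each have agreement at least $(1-\rho)n$ with some $z$, they form a list with $A(\Lambda)\ge(1-\rho)nL$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $c:\cM\to\Sigma^n$ be a random code with independent symbols, and let $1\le L\le N$. Put
\[
W=\max_{|\Lambda|=L}A(\Lambda),\qquad
\cE=\max_{|\Lambda|=L}\EE_c A(\Lambda),\qquad
Y=C_0L\log(N)\log^2(L)\log(\min\{q,L\}),
\]
where $C_0=10^4$. Then
\[
\EE_c W\le \cE+Y+\sqrt{\cE Y}.
\]
Moreover, $W\le\cE+Y+\sqrt{\cE Y}$ with probability at least $1-1/N$.
\end{theorem}

\begin{remark}
Since $Y\le C_0L\log(N)\log^5(L)$, this contains \cite[Theorem~2]{RW14}. It also contains the refinement noted there, in which one factor $\log(L)$ becomes $\log(\min\{q,L\})$.
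\end{remark}

\subsection{Consequences of Theorem~\ref{thm:main}: randomly sampled codes}

The next two statements are Corollaries~1 and~2 of~\cite{RW14}, with the improved exponent and success probability. In both, $0<\eps<1$ and $c$ is a randomly sampled version, of block length $n$, of a code $c'$ with $N$ messages. Appendix~\ref{app:cors} gives the deductions.

\begin{cor}[Small $q$]\label{cor:small}
Suppose that $c'$ has distance at least $1-1/q-\eps^2/2$ and that
\[
n\ge \frac{C_0\log(N)\log^3\lceil2/\eps^2\rceil}{\min\{\eps,q\eps^2\}}.
\]
With probability at least $1-1/N$, the code $c$ is $\left(1-1/q-(2+\sqrt2)\eps,\ 2/\eps^2\right)$-list decodable.
\end{cor}

\begin{cor}[Large $q$]\label{cor:large}
Suppose that $c'$ has distance at least $1-\eps^2$ and that
\[
n\ge \frac{C_0\log(N)\log^3\lceil1/\eps\rceil}{\eps}.
\]
With probability at least $1-1/N$, the code $c$ is $(1-5\eps,\ 1/\eps)$-list decodable.
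\end{cor}

Taking $c'$ to be the Hadamard code, Corollary~\ref{cor:small} applies to uniformly random generator matrices. Taking $c'$ to be the Reed--Solomon code of dimension $k$ on all of $\F_q$, with $q\ge k/\eps^2$, Corollary~\ref{cor:large} applies to independent uniform evaluation points (repetitions allowed). For $\eps\le1/5$ it permits $k/n=\Omega\bigl(\eps/(\log(q)\log^3(1/\eps))\bigr)$.

\section{Proof of Theorem~\ref{thm:main}: a telescoping sum}\label{sec:proof}

Fix an order on $\Sigma$. Given symbols $a_1,\ldots,a_{2m}$, let $\beta$ be the most frequent symbol among $a_1,\ldots,a_m$, with ties broken by this order. Define
\[
\hat p(a_1,\ldots,a_{2m})=\frac1m\left|\{i: m<i\le 2m,\ a_i=\beta\}\right|.
\]
We need two lemmas, both proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:split}
Let $a_1,\ldots,a_{2m}$ be independent samples from a distribution $v$ supported on at most $r$ symbols, and let $p=\max_\alpha v(\alpha)$. Then
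\[
\EE\left[(\hat p(a_1,\ldots,a_{2m})-p)^2\right]\le (1+4\ln r)\,\frac pm.
\]
\end{lemma}

\begin{lemma}\label{lem:exp}
If $U_1,\ldots,U_n$ are independent real random variables with finite second moments, then
\[
\EE\exp\left(\sum_{j=1}^n\left(U_j-\EE U_j-\tfrac12U_j^2-\tfrac12\EE U_j^2\right)\right)\le1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $L=1$ then $W=\cE=n$, so assume $L\ge2$. Set
\[
\kappa=1+4\ln(\min\{q,L\}),\qquad T=\lceil\log L\rceil+1,\qquad
\delta=\min\left\{\frac12,\ \frac18\sqrt{\frac Y\cE}\right\},\qquad
\lambda=\frac{\delta}{6\kappa T}.
\]
Since $\kappa\le4\log(\min\{q,L\})$ and $T\le3\log L$, the choice of $C_0$ gives $Y\ge384\,\kappa T^2L\ln N$.

\medskip\noindent\emph{Step 1: telescope.}
For any list $\Lambda$ and any messages $x_1,\ldots,x_{2^{T-1}}\in\cM$, define
\[
f_{j,0}=0,\qquad
f_{j,t}=\hat p\bigl(c(x_1)_j,\ldots,c(x_{2^t})_j\bigr)\quad(1\le t<T),\qquad
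f_{j,T}=\pl_j(\Lambda).
\]
The increments $D_{j,t}=f_{j,t}-f_{j,t-1}$, for $1\le t\le T$, sum to $\pl_j(\Lambda)$.

Let $\EE_x$ denote the average over independent uniform $x_i\in\Lambda$. For every outcome of $c$ and all $0\le t\le T$,
\[
\EE_x\left[(f_{j,t}-\pl_j(\Lambda))^2\right]\le 2\kappa\,2^{-t}\,\pl_j(\Lambda).
\]
This is immediate for $t=0$ and $t=T$, and otherwise it is Lemma~\ref{lem:split} with $m=2^{t-1}$ and $r=\min\{q,L\}$. Using $(a-b)^2\le2a^2+2b^2$ and summing over $j$, we get
\begin{equation}\label{eq:var}
\EE_x\sum_{j=1}^n D_{j,t}^2\le 12\kappa\,2^{-t}\,\frac{A(\Lambda)}{L}.
\end{equation}

\medskip\noindent\emph{Step 2: take a union bound.}
The increment $D_{j,t}$ is determined by the $j$th coordinate of the code together with the \emph{seed}
\[
s_t=(x_1,\ldots,x_{2^t})\quad(t<T),\qquad s_T=(x_1,\ldots,x_{2^{T-1}},\Lambda).
\]
There are at most $N^{2^t}$ possible seeds $s_t$; for $t=T$ this uses $L\le2^{T-1}$. For each of them put
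\[
\Gamma_t(s_t)=\sum_{j=1}^n\left(D_{j,t}-\EE_cD_{j,t}\right)
-\lambda2^{t-1}\sum_{j=1}^n\left(D_{j,t}^2+\EE_cD_{j,t}^2\right).
\]
Let $Z_t=\max_{s_t}\Gamma_t(s_t)$ and $Z=Z_1+\cdots+Z_T$. These depend only on the code.

For a fixed seed, $D_{1,t},\ldots,D_{n,t}$ are independent. Apply Lemma~\ref{lem:exp} to $U_j=\lambda2^tD_{j,t}$ and sum over seeds to obtain
\[
\EE_c\exp(\lambda2^tZ_t)\le N^{2^t}.
\]
Jensen's inequality gives $\EE_cZ_t\le\ln(N)/\lambda$, and Markov's gives $\PR{Z_t>2\ln(N)/\lambda}\le N^{-2^t}$. As $\sum_{t\ge1}N^{-2^t}\le1/N$, the bound
\begin{equation}\label{eq:Z}
LZ\le\frac{2LT\ln N}{\lambda}=\frac{12\kappa T^2L\ln N}{\delta}\le\frac{Y}{32\delta}
\end{equation}
holds both in expectation and with probability at least $1-1/N$.

\medskip\noindent\emph{Step 3: average over the sample.}
Fix an outcome of $c$ and a list $\Lambda$. Every choice of the $x_i$ satisfies $\sum_t\Gamma_t(s_t)\le Z$. Apply $\EE_x$ to this inequality. The linear terms telescope to $(A(\Lambda)-\EE_cA(\Lambda))/L$. The quadratic terms are bounded by \eqref{eq:var} and by its expectation over $c$; here $\EE_x$ and $\EE_c$ commute because $\Lambda$ is fixed. Since $6\kappa T\lambda=\delta$, the result is
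\[
A(\Lambda)-\EE_cA(\Lambda)\le\delta\bigl(A(\Lambda)+\EE_cA(\Lambda)\bigr)+LZ.
\]
Hence $(1-\delta)A(\Lambda)\le(1+\delta)\cE+LZ$ for every list, and so
\[
(1-\delta)(W-\cE)\le2\delta\cE+LZ.
\]
By \eqref{eq:Z} and the choice of $\delta$, both in expectation and with probability at least $1-1/N$,
\[
W-\cE\le4\delta\cE+\frac{Y}{16\delta}
\le\frac12\sqrt{\cE Y}+\max\left\{\frac Y8,\ \frac12\sqrt{\cE Y}\right\}
\le Y+\sqrt{\cE Y}.\qedhere
\]
\end{proof}

\section{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:exp}: two moment bounds}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Fix $\alpha^*$ with $v(\alpha^*)=p$, and put $g(\alpha)=\bigl(\sqrt p-\sqrt{v(\alpha)}\bigr)^2$. Let $n_\alpha$ count the occurrences of $\alpha$ among $a_1,\ldots,a_m$. For $\alpha\ne\alpha^*$ in the support of $v$, the event $\beta=\alpha$ forces $n_\alpha\ge n_{\alpha^*}$. So, with $\theta=\sqrt{p/v(\alpha)}\ge1$,
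\[
\PR{\beta=\alpha}\le\EE\,\theta^{\,n_\alpha-n_{\alpha^*}}
=\bigl(1-p-v(\alpha)+\theta v(\alpha)+p/\theta\bigr)^m
=(1-g(\alpha))^m\le e^{-mg(\alpha)}.
\]
The resulting bound also holds for $\alpha=\alpha^*$, where $g$ vanishes. Summing over the support gives $\EE e^{mg(\beta)}\le r$, so $\EE g(\beta)\le\ln(r)/m$ by Jensen's inequality.

Conditionally on $\beta$, the estimate $\hat p$ has mean $v(\beta)$ and variance at most $p/m$. Also,
\[
(p-v(\beta))^2=\bigl(\sqrt p+\sqrt{v(\beta)}\bigr)^2g(\beta)\le4p\,g(\beta).
\]
Therefore $\EE[(\hat p-p)^2]\le p/m+4p\,\EE g(\beta)\le(1+4\ln r)p/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For real $u$ we have $e^{-u+u^2/2}\ge1-u+u^2/2>0$ and
\[
(1-u+u^2/2)(1+u+u^2/2)=1+u^4/4\ge1.
\]
Thus $e^{u-u^2/2}\le1+u+u^2/2$, and so
\[
\EE e^{U_j-U_j^2/2}\le1+\EE U_j+\tfrac12\EE U_j^2\le\exp\left(\EE U_j+\tfrac12\EE U_j^2\right).
\]
Multiply over $j$ and use independence.
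\end{proof}

\section{Conclusion and future work}

The Rudra--Wootters inequality follows from a mean squared error bound for one estimator and a union bound at each of $O(\log L)$ sample sizes. Apart from $\log(N)$, three logarithms remain in $Y$. Two come from the number of sample sizes, and one comes from selecting a symbol in Lemma~\ref{lem:split}. We do not know whether $Y=O(L\log N)$ suffices. For the related restricted isometry problem, Burstein, Iosevich and Krause~\cite{BIK26} saved a logarithm by charging all scales to one entropy budget. It would be interesting to do the same here without lengthening the proof.

\begin{thebibliography}{AGG$^+$25}

\bibitem[AB07]{AB07}
J.-Y. Audibert and O. Bousquet.
Combining PAC-Bayesian and generic chaining bounds.
\emph{Journal of Machine Learning Research}, 8:863--889, 2007.

\bibitem[AGG$^+$25]{AGG25}
O. Alrabiah, Z. Guo, V. Guruswami, R. Li, and Z. Zhang.
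Random Reed--Solomon codes achieve list-decoding capacity with linear-sized alphabets.
\emph{Advances in Combinatorics}, 2025.

\bibitem[BIK26]{BIK26}
W. Burstein, A. Iosevich, and B. Krause.
Fourier ratio and restricted isometry via entropic descent.
arXiv:2609.22568, 2026.

\bibitem[BT08]{BT08}
B. Bercu and A. Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008. arXiv:0707.3715.

\bibitem[Cat12]{Cat12}
O. Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

\bibitem[CGV13]{CGV13}
M. Cheraghchi, V. Guruswami, and A. Velingker.
Restricted isometry of Fourier matrices and list decodability of random linear codes.
\emph{SIAM Journal on Computing}, 42(5):1888--1914, 2013.

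\bibitem[FKS22]{FKS22}
A. Ferber, M. Kwan, and L. Sauermann.
List-decodability with large radius for Reed--Solomon codes.
\emph{IEEE Transactions on Information Theory}, 2022. arXiv:2012.10584.

\bibitem[GLS26]{GLS26}
V. Guruswami, S. Li, and M. Singhal.
Average-radius list-decodability of random linear codes.
arXiv:2608.22663, 2026.

\bibitem[GM22]{GM22}
V. Guruswami and J. Mosheiff.
Punctured low-bias codes behave like random linear codes.
In \emph{FOCS}, pages 36--45, 2022.

\bibitem[Pis81]{Pis81}
G. Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[RV08]{RV08}
M. Rudelson and R. Vershynin.
On sparse reconstruction from Fourier and Gaussian measurements.
\emph{Communications on Pure and Applied Mathematics}, 61(8):1025--1045, 2008.

\bibitem[RW14]{RW14}
A. Rudra and M. Wootters.
Every list-decodable code for high noise has abundant near-optimal rate puncturings.
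In \emph{STOC}, pages 764--773, 2014. Statement numbers refer to arXiv:1310.1891.

\bibitem[RW15]{RW15}
A. Rudra and M. Wootters.
It'll probably work out: improved list-decoding through random operations.
In \emph{ITCS}, pages 287--296, 2015. arXiv:1408.2237.

\bibitem[vH13]{vH13}
H. van Hasselt.
Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average.
arXiv:1302.7175, 2013.

\bibitem[Woo13]{Woo13}
M. Wootters.
On the list decodability of random linear codes with large error rates.
In \emph{STOC}, pages 853--860, 2013.

\bibitem[ZTL22]{ZTL22}
R. Zhou, C. Tian, and T. Liu.
Stochastic chaining and strengthened information-theoretic generalization bounds.
arXiv:2201.12192, 2022.

\end{thebibliography}

\appendix
\section{Proofs of Corollaries~\ref{cor:small} and~\ref{cor:large}}\label{app:cors}

As in~\cite{RW14}, we bound $\cE$ by a Johnson-type calculation. Fix a list $\Lambda$ and a coordinate $j$, and let $v_\alpha$ be the fraction of $x\in\Lambda$ with $c(x)_j=\alpha$. If $c'$ has distance at least $d$, two distinct messages agree in coordinate $j$ with probability at most $1-d$. Counting ordered pairs gives
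\begin{equation}\label{eq:coll}
\EE_c\sum_{\alpha\in\Sigma}v_\alpha^2\le\frac1L+\left(1-\frac1L\right)(1-d).
\end{equation}
In both proofs we may assume $L\le N$, since otherwise the conclusion is trivial.

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Take $L=\lceil2/\eps^2\rceil$. We have
\[
\left(\pl_j(\Lambda)-\frac1q\right)^2\le\sum_\alpha\left(v_\alpha-\frac1q\right)^2=\sum_\alpha v_\alpha^2-\frac1q.
\]
By \eqref{eq:coll}, the right side has expectation less than $1/L+\eps^2/2\le\eps^2$. Jensen's inequality gives $\cE<nL(1/q+\eps)$. The hypothesis on $n$ gives $Y\le nL\min\{\eps,q\eps^2\}$, and hence $\sqrt{\cE Y}\le\sqrt2\,nL\eps$. By Theorem~\ref{thm:main}, with probability at least $1-1/N$ we have $W<nL\bigl(1/q+(2+\sqrt2)\eps\bigr)$. Apply Proposition~\ref{prop:dec}, noting that $L-1<2/\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Take $L=\lceil1/\eps\rceil$. Every $v_\alpha$ is a nonnegative integer multiple of $1/L$, so
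\[
\left(\pl_j(\Lambda)-\frac1L\right)^2\le\sum_\alpha v_\alpha\left(v_\alpha-\frac1L\right)=\sum_\alpha v_\alpha^2-\frac1L.
\]
By \eqref{eq:coll}, the right side has expectation at most $\eps^2$. Thus $\cE\le nL(1/L+\eps)\le2nL\eps$, while $Y\le nL\eps$. By Theorem~\ref{thm:main}, with probability at least $1-1/N$ we have $W\le(3+\sqrt2)nL\eps<5nL\eps$. Apply Proposition~\ref{prop:dec}, noting that $L-1<1/\eps$.
\end{proof}

\end{document}
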